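# One Backward Step Suffices for Universality of Diagonal State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal state space model summarizes its input by finitely many exponential traces and applies a static readout to them. Maruyama (2026) proved that such models approximate every fading-memory operator on a compact input set, even when the eigenvalues must form a grid $0,\delta,\dots,L\delta$ below an arbitrarily small cap. We give a proof of this theorem in a few lines. Solving the recurrence for the previous state shows that the uniform closure of the model class is invariant under time delay. The class contains the current input, so its closure contains every polynomial in past inputs, and the classical Weierstrass theorem finishes the proof. The argument needs no Vandermonde inversion, extension theorem, identity theorem, or general Stone–Weierstrass theorem. A separate short computation recovers the state dimension and error rate of the original construction, with a smaller constant.

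## 1 Introduction

Many sequence models consist of a stable linear recurrence followed by a memoryless nonlinearity. Their natural approximation targets are the causal operators with fading memory (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018). A particularly restricted example is the diagonal state space model (SSM)

$$s_t^{(i)}=i\delta\,s_{t-1}^{(i)}+x_t\quad(0\le i\le L),\qquad y_t=P\big(s_t^{(0)},\dots,s_t^{(L)}\big), \tag{1}$$

where $P$ is a polynomial. Maruyama (2026, Theorem 1) showed that these models are universal under every spectral cap $L\delta\le\rho$. How much analysis does this fact require?

Earlier proofs of results of this kind take one of two routes. The first constructs a decoder for the recent inputs by inverting a Vandermonde matrix. Orvieto et al. (2024) do this for sequences of finite length. Maruyama handles infinite pasts by balancing the growth of the inverse against the decay of the tail. The second route shows that exponential traces distinguish any two pasts, and then applies the Stone–Weierstrass theorem on the space of pasts. It goes back to Boyd and Chua (1985), and Grigoryeva and Ortega (2018, Corollary 11) use it for diagonal reservoirs whose eigenvalues need not form a grid.

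This paper uses the state equation itself. For $\lambda>0$, the recurrence $s_t=\lambda s_{t-1}+x_t$ can be run one step backward:

$$s_{t-1}=\frac{s_t-x_t}{\lambda}. \tag{2}$$

Since $x_t$ is the state with eigenvalue zero, the previous value of every other state is a linear readout of the present states. The zero-eigenvalue state is a uniform limit of the others. Hence *whatever the models can approximate, they can also approximate with a delay of one step*. Starting from $x_t$, we obtain $x_{t-1},x_{t-2},\dots$ and all polynomials in them.

Our contributions are the following.

- We prove Maruyama's universality theorem, with the same hypotheses and conclusion, from the invariance just described. Beyond elementary compactness, the proof uses only the classical Weierstrass theorem, which the result itself implies.
- As a supplement that the main proof does not use, we show that finite differences of the traces recover a window of lags $0,\dots,L$ with error at most $L(L+1)M\delta$ for small $\delta$, where $M$ bounds the inputs.

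Section 2 sets up notation, Section 3 states the theorem, and Section 4 explains delay invariance. Section 5 contains the quantitative supplement and a comparison with earlier proofs, and Section 6 concludes. The proofs are in Appendix A, whose first three entries are the complete proof of the main theorem.

## 2 Preliminaries

**Pasts and fading memory.** Let $\mathcal X\subset\mathbb R^p$ be nonempty and compact, and put $M:=\max_{z\in\mathcal X}\|z\|$, with the Euclidean norm. A *past* is a sequence $u=(u_0,u_1,\dots)$ in $\mathcal X_-:=\mathcal X^{\mathbb N_0}$, where $u_j$ is the input $j$ steps ago. The space $\mathcal X_-$ is compact under the product metric

$$d_-(u,v):=\sum_{j\ge0}2^{-(j+1)}\min\{1,\|u_j-v_j\|\}.$$

The shift $Su:=(u_1,u_2,\dots)$ is the past as it stood one step earlier. For a function $g$ on $\mathcal X_-$, write $\|g\|_\infty:=\sup_u\|g(u)\|$.

**Definition 1** (Fading-memory operator). *A map $F:\mathcal X^{\mathbb Z}\to(\mathbb R^q)^{\mathbb Z}$ is a causal time-equivariant fading-memory operator if $F(x)_t=f(x_t,x_{t-1},\dots)$ for a continuous $f:\mathcal X_-\to\mathbb R^q$, called its generator.*

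**Polynomials in past inputs.** We use the classical Weierstrass theorem: *every continuous real function on a compact subset of $\mathbb R^n$ is a uniform limit of polynomials*. Its consequence below is the standard finite Volterra approximation (Boyd and Chua, 1985, Theorems 3 and 4), which we reprove for completeness. Set

$$\omega_f(N):=\sup\{\|f(u)-f(v)\|:\ u_j=v_j\text{ for }0\le j\le N\}.$$

**Lemma 1** (Polynomials in past inputs are dense). *Let $f:\mathcal X_-\to\mathbb R^q$ be continuous. Then $\omega_f(N)\to0$ as $N\to\infty$, and for all $N\ge0$ and $\alpha>0$ there is a polynomial map $\pi$ with*

$$\sup_{u\in\mathcal X_-}\|f(u)-\pi(u_0,\dots,u_N)\|\le\omega_f(N)+\alpha. \tag{3}$$

**Exponential traces.** For $0\le\lambda<1$ and $x\in\mathcal X^{\mathbb Z}$, the only bounded solution of $s_t=\lambda s_{t-1}+x_t$ is $s_t=h_\lambda(x_t,x_{t-1},\dots)$, where

$$h_\lambda(u):=u_0+\lambda u_1+\lambda^2u_2+\cdots.$$

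The states in (1) always mean these solutions. Note that $h_0(u)=u_0$. The main proof needs only two further facts, the recurrence and a geometric sum:

$$h_\lambda=h_0+\lambda\,(h_\lambda\circ S),\qquad \|h_\lambda-h_0\|_\infty\le\frac{M\lambda}{1-\lambda}. \tag{4}$$

## 3 Universality results

**Universality on a grid.** The following statement is Theorem 1 of Maruyama (2026).

**Theorem 1** (Universality of equally spaced traces). *Let $F:\mathcal X^{\mathbb Z}\to(\mathbb R^q)^{\mathbb Z}$ be a causal time-equivariant fading-memory operator, let $\varepsilon>0$, and let $\rho\in(0,1)$. There are an integer $L\ge1$, a spacing $\delta>0$ with $L\delta\le\rho$, and a polynomial map $P:\mathbb R^{p(L+1)}\to\mathbb R^q$ for which the output of (1) satisfies*

$$\sup_{x\in\mathcal X^{\mathbb Z}}\ \sup_{t\in\mathbb Z}\|F(x)_t-y_t\|<\varepsilon. \tag{5}$$

*In particular, diagonal SSMs with eigenvalues in $[0,\rho]$ and polynomial readouts are uniformly dense among such operators.*

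**Remark 1** (Weierstrass's theorem is a special case). Apply Theorem 1 to $F(x)_t=g(x_t)$, with $g$ continuous on $\mathcal X$. On the constant input $z$, the states are $z/(1-i\delta)$. So the output is a polynomial in $z$ within $\varepsilon$ of $g(z)$. Every proof of Theorem 1 therefore also yields the one approximation theorem that we cite.

**Other readouts.** Maruyama's neural version follows as usual.

**Corollary 1** (Neural readouts). *In Theorem 1, the readout may instead be taken from any class of networks that is dense in $C(K,\mathbb R^q)$ for every compact subset $K$ of a Euclidean space.*

## 4 Delay invariance

Fix $\rho\in(0,1)$ and let

$$\Lambda:=\{r\rho:\ r\in\mathbb Q\cap[0,1]\}.$$

Any finitely many points of $\Lambda$ lie on one grid $0,\delta,\dots,L\delta=\rho$, since rational numbers have a common denominator.

Let $\mathcal A$ be the set of real functions on $\mathcal X_-$ that are uniform limits of polynomials in the components of the traces $h_\lambda$, $\lambda\in\Lambda$. Each such polynomial involves finitely many traces. As the closure of an algebra of bounded functions, $\mathcal A$ is closed under sums, products, and uniform limits. We say that a vector-valued function lies in $\mathcal A$ if its components do.

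**Lemma 2** (Delay invariance). *If $g\in\mathcal A$, then $g\circ S\in\mathcal A$.*

The lemma only has to be checked on single traces, where it comes from the backward step (2). This is the source of the saving. A decoder must recover a whole window at once and control how the errors at different lags interact. Lemma 2 concerns one step, and it can be iterated without estimates because $\mathcal A$ is closed.

## 5 Quantitative consequences and earlier proofs

**State dimension and rate.** The statement of Theorem 1 does not bound $L$, and neither does the proof by invariance. Maruyama's construction gives more: $L$ can be fixed independently of $\rho$, and the window error is $O(\delta)$. Both facts follow from a higher-order form of (2). The backward step says that $h_\delta\circ S$ is the difference quotient $(h_\delta-h_0)/\delta$, which suggests defining

$$\widehat u_j:=\frac1{j!\,\delta^j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,h_{i\delta}(u). \tag{6}$$

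**Theorem 2** (Recovery by finite differences). *Let $L\ge1$ and $0<\delta\le1/(L(L+1))$. For all $u\in\mathcal X_-$ and $0\le j\le L$,*

$$\|\widehat u_j-u_j\|\le M\Big(\prod_{i=1}^j(1-i\delta)^{-1}-1\Big)\le j(j+1)M\delta. \tag{7}$$

*Suppose further that $F$ has generator $f$ and that $\pi$ satisfies (3) with $N=L$. Let $G$ be a Lipschitz constant of $\pi$ on the closed ball of radius $2M$, for the norm $\max_j\|z_j\|$. Then the model (1) with the polynomial readout $\pi(\widehat u_0,\dots,\widehat u_L)$ approximates $F$ with uniform error at most*

$$\omega_f(L)+\alpha+G\,L(L+1)M\delta. \tag{8}$$

Thus Theorem 1 holds for every $L\ge1$ with $\omega_f(L)<\varepsilon$ and all sufficiently small $\delta$. In the stated range of $\delta$, the constant $L(L+1)$ replaces the constant $2\Gamma_LL^{L+1}$ of Maruyama (2026, Theorem 2), where $\Gamma_L\ge1$ is the norm of an inverse Vandermonde matrix.

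For the last lag $j=L$, the decoder (6), its generating function, and the first bound in (7) already appear in equations (105)–(107) of that paper, where they serve a sensitivity analysis. We derive the identity by partial fractions and use it at every lag. The noise gain is still of order $\delta^{-L}$. That paper's lower bounds on sensitivity and exact recovery are separate results, which we do not reprove.

**Comparison with earlier proofs.** Maruyama's proof truncates the target to a window, inverts a Vandermonde matrix, and bounds the tail coefficients. It then extends the truncated target by Tietze's theorem, approximates the extension by a polynomial, and combines three errors. Our proof of Theorem 1 keeps the truncation and the polynomial approximation, which make up Lemma 1. Lemma 2 and a common denominator replace everything else.

The shortest earlier approach we know is the separation argument of Boyd and Chua (1985) and Grigoryeva and Ortega (2018). The latter already allows an arbitrary spectral cap. Recent continuous-time versions are given by Wu and Sepulchre (2026, Theorem 2) and, with equally spaced decay rates, by Álvarez-López et al. (2026, Proposition 5.2). Restricted to the rates in $\Lambda$, that argument would also prove Theorem 1. It would use the continuity of the traces, the identity theorem for the power series $\lambda\mapsto h_\lambda(u)-h_\lambda(v)$, and Stone's (1948) theorem on separating subalgebras of $C(\mathcal X_-)$. Our proof uses none of these, and reaches the coordinates $u_j$ directly from (4).

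The operation of subtracting the constant term, dividing by $\lambda$, and letting $\lambda\to0$ is familiar from the textbook proof that a power series determines its coefficients. Our contribution is to read it as delay invariance of the closed model class, which gives approximation without passing through separation.

**Remark 2** (Linearity is not needed). The argument also applies when the traces are not power series in $\lambda$. Let $\phi:\mathbb R\to\mathbb R$ be injective and $1$-Lipschitz with $\phi(0)=0$, such as $\tanh$ or a leaky ReLU, acting componentwise. Theorem 1 remains true for the recurrence $s_t^{(i)}=i\delta\,\phi(s_{t-1}^{(i)})+x_t$.

## 6 Conclusion

Strongly contracting diagonal SSMs are universal because their states approach the current input as the eigenvalue tends to zero, and because their update can be undone when the eigenvalue is positive. These two facts make the closure of the model class invariant under delay. Equal spacing of the eigenvalues then costs only a common denominator. An explicit decoder enters only when one asks for rates, and finite differences provide one.

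## A Proofs

*Proof of Lemma 1.* Two pasts that agree up to lag $N$ are at distance at most $2^{-(N+1)}$, so uniform continuity of $f$ gives $\omega_f(N)\to0$. Fix $a\in\mathcal X$. The function $f(u_0,\dots,u_N,a,a,\dots)$ is within $\omega_f(N)$ of $f(u)$. It is continuous on the compact set $\mathcal X^{N+1}$, so by the Weierstrass theorem it is uniformly within $\alpha$ of a polynomial map. □

*Proof of Lemma 2.* The map $g\mapsto g\circ S$ preserves constants, sums, products, and uniform limits. It therefore suffices to show that $h_\lambda\circ S\in\mathcal A$ for each $\lambda\in\Lambda$. For $\lambda>0$, the identity in (4) gives

$$h_\lambda\circ S=\frac{h_\lambda-h_0}{\lambda}\in\mathcal A.$$

For $\lambda=0$, the bound in (4) shows that $h_0\circ S$ is the uniform limit of the functions $h_{\rho/n}\circ S\in\mathcal A$ as $n\to\infty$. □

*Proof of Theorem 1.* By Lemma 2, $\mathcal A$ contains $h_0\circ S^j:u\mapsto u_j$ for every $j\ge0$. By Lemma 1, it therefore contains the generator $f$ of $F$. So some polynomial map in finitely many traces $h_{r\rho}$, $r\in\mathbb Q\cap[0,1]$, is at uniform distance less than $\varepsilon$ from $f$. Let $L\ge1$ be a common denominator of these $r$, and set $\delta:=\rho/L$. The approximant then has the form $P(h_0,h_\delta,\dots,h_{L\delta})$. Evaluating at $u=(x_t,x_{t-1},\dots)$ gives (5). □

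This completes the proof of the main theorem. The remaining proofs concern the supplements.

*Proof of Corollary 1.* All states lie in the compact set $\{\max_i\|s^{(i)}\|\le M/(1-\rho)\}$. Apply Theorem 1 with $\varepsilon/2$, and approximate $P$ on this set within $\varepsilon/2$ by a network. □

*Proof of Theorem 2.* Fix $j$. The coefficient of $h_{i\delta}(u)$ in (6) is

$$c_i=\frac{(-1)^{j-i}}{\delta^j\,i!\,(j-i)!}=\prod_{0\le k\le j,\ k\ne i}(i\delta-k\delta)^{-1}.$$

Partial fractions thus give $\sum_{i=0}^jc_i/(w-i\delta)=\prod_{i=0}^j(w-i\delta)^{-1}$. Multiply by $w$, put $w=1/z$, and expand the product in powers of $z$:

$$\sum_{i=0}^j\frac{c_i}{1-i\delta z}=z^j\prod_{i=1}^j\frac1{1-i\delta z}=z^j\sum_{r\ge0}b_rz^r. \tag{9}$$

The expansions converge absolutely for $|z|\le1$, because $j\delta\le1/2$. The $b_r$ are the coefficients of a product of geometric series, so $b_0=1$, $b_r\ge0$, and $\sum_rb_r=\prod_{i=1}^j(1-i\delta)^{-1}$.

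The coefficient of $z^m$ on the left of (9) is the coefficient of $u_m$ in $\widehat u_j$. Hence

$$\widehat u_j=u_j+\sum_{r\ge1}b_ru_{j+r},$$

which proves the first inequality in (7). For the second, put $\sigma:=j(j+1)\delta/2\le1/2$. Then $\prod_{i=1}^j(1-i\delta)\ge1-\sigma$ and $(1-\sigma)^{-1}-1\le2\sigma$.

Finally, (7) gives $\|\widehat u_j\|\le2M$ for all $j\le L$. So $\pi(\widehat u_0,\dots,\widehat u_L)$ is within $G\,L(L+1)M\delta$ of $\pi(u_0,\dots,u_L)$. Adding (3) yields (8). □

*Proof of Remark 2.* By the contraction principle, the equation $h_\lambda(u)=u_0+\lambda\,\phi(h_\lambda(Su))$ has a unique bounded solution $h_\lambda$, and $s_t=h_\lambda(x_t,x_{t-1},\dots)$ is the unique bounded state sequence. Since $\|\phi(s)\|\le\|s\|$, we have $\|h_\lambda\|_\infty\le M/(1-\lambda)$, and the bound in (4) still holds. Define $\mathcal A$ from these traces. For $\lambda\in\Lambda\setminus\{0\}$,

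$$h_\lambda\circ S=\phi^{-1}\Big(\frac{h_\lambda-h_0}{\lambda}\Big).$$

Each component of the argument lies in the compact interval $\phi([-R,R])$, where $R=M/(1-\rho)$. There $\phi^{-1}$ is continuous, hence a uniform limit of polynomials, so $h_\lambda\circ S\in\mathcal A$. The rest of the proofs of Lemma 2 and Theorem 1 is unchanged. □
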